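# A Short Proof of the Nobel–Adams Theorem on Function Estimation from Noisy Ergodic Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nobel and Adams showed that any square integrable function can be recovered from its noisy values at ergodic sampling points, provided that the sampling distribution is comparable to a known measure and the noise is independent of the sampling, with correlations that decay at a known rate. We give a short, self-contained proof. The estimate is a histogram whose partition is refined only after every new cell has received a fixed fraction of its reference mass. Its error at the sampling points then controls its true error, and neither variance estimation nor a comparison of candidate estimates is needed. The proof also shows that the noise need not be stationary or weakly mixing.

**Keywords:** regression estimation, ergodic process, histogram, stopping time, least squares.

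## I Introduction

This paper concerns the recovery of a measurable function $f:\mathbb{R}^d\to\mathbb{R}$ from pairs

$$(X_i,Y_i),\qquad Y_i=f(X_i)+Z_i,\qquad i\ge 1. \tag{1}$$

The sampling process $\{X_i\}$ is stationary and ergodic with marginal distribution $\mu$, and the noise process $\{Z_i\}$ is independent of it. We seek estimates $\hat f_n$, computed from the first $n$ pairs, that converge to $f$ in $L_2(\mu)$ almost surely. Nothing is assumed about the smoothness of $f$, or about the speed at which averages along $\{X_i\}$ converge.

Nobel and Adams [9] proved that such estimates exist when $\mu$ is comparable to a known distribution and the noise correlations have a known envelope. Our purpose is to derive their theorem directly from the ergodic theorem and one second moment calculation.

### A Statement of Results

**The sampling processes.** Fix a Borel probability measure $\mu_0$ on $\mathbb{R}^d$ and a number $\alpha\in(0,1]$. As in [9], a stationary ergodic process $\{X_i\}$ belongs to $\mathcal S(\mu_0,\alpha)$ if its marginal distribution satisfies

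$$\alpha\,\mu_0(A)\le\mu(A)\le\beta\,\mu_0(A)\quad\text{for all Borel sets }A, \tag{2}$$

for some $\beta<\infty$. The value of $\beta$ is unknown and may vary with the process.

**The noise processes.** Fix $\kappa:\{0,1,2,\ldots\}\to[0,\infty)$ with $\kappa(s)\to0$ as $s\to\infty$. A sequence $\{Z_i\}$ of square integrable random variables belongs to $\mathcal N^*(\kappa)$ if, for some unknown $\sigma^2<\infty$,

$$|E Z_iZ_j|\le\sigma^2\kappa(|i-j|)\quad\text{for all } i,j\ge1. \tag{3}$$

The family $\mathcal N(\kappa)$ of [9] is defined for monotone $\kappa$. It consists of the zero mean, stationary, weakly mixing processes that satisfy (3) with $\sigma^2=EZ_1^2$, so it is contained in $\mathcal N^*(\kappa)$.

**Theorem 1** *There are estimates $\{\hat f_n\}$, whose definition involves only $\mu_0$, $\alpha$ and $\kappa$, with the following property. Let $\{X_i\}\in\mathcal S(\mu_0,\alpha)$ have marginal $\mu$, let $\{Z_i\}\in\mathcal N^*(\kappa)$ be independent of $\{X_i\}$, and let $f$ be measurable with $\int f^2d\mu<\infty$. Then, on the observations (1),*

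$$\int(\hat f_n-f)^2\,d\mu\to0\quad\text{with probability one.}$$

Restricting the noise to $\mathcal N(\kappa)$ gives Theorem 1 of [9], where the integral is written $E(\hat f_n(X)-f(X))^2$. The estimates used here are histograms, as in [9], but their partitions are chosen by a different rule.

### B Connection to Previous Work

No regression scheme is consistent for all ergodic processes [8], so some prior information is necessary. In [10] this is a Lipschitz constant for $f$, and in [7] a bound on its variation. In [9], and in the related noiseless work [1], it concerns the sampling distribution.

The only earlier proof of the Nobel–Adams theorem that we know is the original one, which has two stages. In the first, an auxiliary histogram is formed at times when each cell is either empty or well populated. Its residuals are shown, by a five-term expansion, to estimate $EZ_1^2$ consistently. In the second, this variance estimate calibrates pairwise comparisons within another family of histograms, in the manner of Lepskii [6]. Using the ergodicity of the joint process $\{(X_i,Z_i)\}$, one then shows that the selected index diverges, that the selected histograms form a Cauchy sequence, and that their limit is $f$.

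We retain two ideas from the first stage: the noise is bounded conditionally on the sampling process at a sequence of random times, and the histogram is compared with one on a fixed coarser partition. What is new is that $\mu_0$ and $\alpha$ are used to choose the random times. The first histogram is then already consistent, so the variance estimate and the entire second stage can be discarded.

The other ingredients also have precedents. Morvai, Kulkarni and Nobel [7] refine a histogram at successive stopping times, defined in their case by the variation of the estimate. Comparing empirical and true norms on a finite dimensional space is a standard way to analyze least squares with independent samples; see Baraud [3] and Cohen, Davenport and Leviatan [5]. Arras, Bachmayr and Cohen [2, Algorithm 3] draw points from a distribution of their choosing until such a comparison holds. Our noise estimate is a case of the familiar bound on projected noise by the dimension times a norm of the covariance matrix, as in [4]. None of these results is invoked below.

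### C Outline

Section II defines the estimates. Sections III and IV show that the method also yields the applications and variants given in [9]. The proof of Theorem 1 is in Section V-A, and can be read immediately after Section II.

## II Description of the Estimates

For $k\ge1$ let $\pi_k$ be the partition of $\mathbb{R}^d$ whose cells are the half-open dyadic cubes of side $2^{-k}$ in $[-k,k)^d$, together with the complement of $[-k,k)^d$. Write $|\pi_k|$ for the number of cells and $H_k$ for the space of functions that are constant on each cell. Then $H_1\subseteq H_2\subseteq\cdots$.

The union $H=\bigcup_kH_k$ is dense in $L_2(\mu)$ for every Borel probability measure $\mu$. Indeed, continuous functions of compact support are dense in $L_2(\mu)$, and by uniform continuity each of them is a uniform limit of members of $H$.

Put

$$\hat\mu_n(A)=\frac1n\sum_{i=1}^nI\{X_i\in A\},\qquad \rho(n)=\frac2n\sum_{s=0}^{n-1}\kappa(s).$$

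Since $\kappa(s)\to0$, we have $\rho(n)\to0$. Set $\tau_0=0$, and for $k\ge1$ let $\tau_k$ be the least $n>\tau_{k-1}$ such that

$$\hat\mu_n(A)\ge\frac\alpha2\,\mu_0(A)\quad\text{for every }A\in\pi_k \tag{4}$$

and

$$|\pi_k|\,\rho(n)\le2^{-k}. \tag{5}$$

If there is no such $n$, set $\tau_k=\infty$. Condition (4) says that no cell is undersampled, and (5) that there are enough observations to average out the noise.

At time $\tau_k$ form the histogram

$$\phi_k(x)=\frac{\sum_{i=1}^{\tau_k}Y_i\,I\{X_i\in A\}}{\sum_{i=1}^{\tau_k}I\{X_i\in A\}}\qquad\text{for }x\in A\in\pi_k,$$

with $0/0=0$, and put $\phi_0=0$. The estimates are

$$\hat f_n=\phi_k\qquad\text{for }\tau_k\le n<\tau_{k+1}. \tag{6}$$

Each $\tau_k$ is a stopping time of the sampling process, so $\hat f_n$ is determined by the first $n$ observations.

**Example:** Let $\mu_0$ be uniform on $[0,1)^d$ and let the noise be uncorrelated, with $\kappa(0)=1$ and $\kappa(s)=0$ for $s\geq 1$. The partition $\pi_k$ replaces $\pi_{k-1}$ once $n\ge2^{k+1}|\pi_k|$ and each dyadic cube of side $2^{-k}$ in $[0,1)^d$ holds at least $\alpha n2^{-kd-1}$ sampling points.

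## III Deterministic Sampling

As observed in [9], the sampling points may be the orbit of an ergodic map.

**Proposition 1** *Let $\mu$ satisfy (2), and let $F:\mathbb{R}^d\to\mathbb{R}^d$ be measurable, $\mu$-preserving and ergodic.*

*a. Fix $f\in L_2(\mu)$ and $\{Z_i\}\in\mathcal N^*(\kappa)$. For $\mu$-almost every $x$, the estimates (6) based on the points $X_i=F^{i-1}x$ converge to $f$ in $L_2(\mu)$ with probability one.*

*b. Suppose that $\int\|F\|^2d\mu<\infty$, and obtain $\hat F_n$ by applying (6) to the pairs $(F^{i-1}x,F^ix)$, one coordinate of the response at a time. Then $\int\|\hat F_n-F\|^2d\mu\to0$ for $\mu$-almost every $x$.*

**Proof:** When $X_1$ has distribution $\mu$, the process $X_i=F^{i-1}X_1$ lies in $\mathcal S(\mu_0,\alpha)$. For (a), take $X_1$ independent of the noise and apply Theorem 1 and Fubini's theorem. For (b), apply (a) with $Z_i\equiv0$ to each coordinate of $F$. ♣

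## IV Related Estimates

Conditions (4) and (5) play separate roles, and either can be replaced when other information is available. Part (a) below recovers Theorem 2 of [9]. Part (b) recovers a remark made there about general ergodic pairs. Neither is needed for Theorem 1.

**Theorem 2** *In each of the following settings, the modified estimates (6) converge to $f$ in $L_2(\mu)$ with probability one.*

*a. In the model (1), $f$ is bounded, and $\{Z_i\}\in\mathcal N^*(\kappa)$ is uniformly bounded and independent of $\{X_i\}$. In place of (2), $\mu$ has a Lebesgue density $h$, and estimates $\hat h_n$ based on $X_1,\ldots,X_n$ satisfy $\int|\hat h_n-h|\,dx\to0$ almost surely. Condition (4) is replaced by*

$$\sum_{A\in\pi_k}\Big|\hat\mu_n(A)-\int_A\hat h_n\,dx\Big|\le\frac1k. \tag{4'}$$

*b. The process $\{(X_i,Y_i)\}$ is stationary and ergodic, with $\{X_i\}\in\mathcal S(\mu_0,\alpha)$, $EY_1^2<\infty$ and $f(x)=E(Y_1\mid X_1=x)$. Estimates $\hat\Gamma_n$ based on the first $n$ pairs converge almost surely to $\Gamma=E(Y_1-f(X_1))^2$. Condition (5) is replaced by*

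$$\min_{u\in H_k}\frac1n\sum_{i=1}^n(Y_i-u(X_i))^2\ge\hat\Gamma_n-\frac1k. \tag{5'}$$

## V Derivations

Write $\|\cdot\|_\mu$ for the norm of $L_2(\mu)$. We use Birkhoff's ergodic theorem in the following form: if $\{X_i\}$ is stationary and ergodic with marginal $\mu$, and $\psi\in L_1(\mu)$, then $n^{-1}\sum_{i=1}^n\psi(X_i)\to\int\psi\,d\mu$ almost surely.

### A Proof of Theorem 1

**Step 1: The stopping times are finite.** Fix $k$ and $A\in\pi_k$. If $\mu_0(A)=0$, the inequality in (4) is trivial. Otherwise it almost surely holds for all large $n$, because $\hat\mu_n(A)\to\mu(A)\ge\alpha\mu_0(A)>\frac\alpha2\mu_0(A)$. There are finitely many cells, and (5) also holds for all large $n$. Hence, almost surely, every $\tau_k$ is finite. By (6) it remains to show that $\|\phi_k-f\|_\mu\to0$ almost surely.

**Step 2: The error at the sampling points.** Fix $k$, write $n=\tau_k$, and give $\mathbb{R}^n$ the norm $\|v\|_k=(n^{-1}\sum_{i=1}^nv_i^2)^{1/2}$. Identify a function $g$ with the vector $(g(X_1),\ldots,g(X_n))$, and let $Z=(Z_1,\ldots,Z_n)$.

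The nonempty sets $J_A=\{i\le n:X_i\in A\}$, $A\in\pi_k$, divide the coordinates into blocks. Let $P_k$ replace each coordinate of a vector by the average over its block. This is the orthogonal projection onto the vectors that are constant on blocks, and $\phi_k=P_k(f+Z)$. Every $g\in H_k$ has $P_kg=g$, so

$$\|\phi_k-g\|_k=\|P_k(f-g)+P_kZ\|_k\le\|f-g\|_k+\|P_kZ\|_k. \tag{7}$$

Now condition on the whole sequence $X_1^\infty=(X_1,X_2,\ldots)$. This fixes $n$ and the blocks, and by independence it leaves the law of the noise unchanged. By (3), $\sum_{j=1}^n|EZ_iZ_j|\le\sigma^2n\rho(n)$ for each $i\le n$. Therefore, by (5),

$$E\big[\|P_kZ\|_k^2\,\big|\,X_1^\infty\big]=\frac1n\sum_{A:\,J_A\ne\emptyset}\frac1{|J_A|}\sum_{i\in J_A}\sum_{j\in J_A}EZ_iZ_j\;\le\;\sigma^2|\pi_k|\,\rho(n)\;\le\;\sigma^22^{-k}.$$

Thus $\sum_k\|P_kZ\|_k^2$ has finite expectation, and so $\|P_kZ\|_k\to0$ almost surely.

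Fix $g\in H$. Then (7) holds for all large $k$. Since $\tau_k\to\infty$, the ergodic theorem applied to $(f-g)^2$ gives $\|f-g\|_k\to\|f-g\|_\mu$ almost surely. Hence

$$\limsup_{k\to\infty}\|\phi_k-g\|_k\le\|f-g\|_\mu\quad\text{almost surely.} \tag{8}$$

**Step 3: The true error.** Let $C=(2\beta/\alpha)^{1/2}$. By (2) and (4), each $A\in\pi_k$ has $\mu(A)\le\beta\mu_0(A)\le C^2\hat\mu_{\tau_k}(A)$. Multiplying by the constant value of $u^2$ on $A$ and summing over cells gives

$$\|u\|_\mu\le C\,\|u\|_k\quad\text{for every }u\in H_k. \tag{9}$$

Take $u=\phi_k-g$, which lies in $H_k$ for large $k$. By (8) and the triangle inequality,

$$\limsup_{k\to\infty}\|\phi_k-f\|_\mu\le(C+1)\,\|f-g\|_\mu\quad\text{almost surely.}$$

Applying this to a sequence of functions $g\in H$ that converges to $f$ in $L_2(\mu)$ completes the proof. ♣

### B Proof of Theorem 2

(a) For each cell $A$, both $\hat\mu_n(A)$ and $\int_A\hat h_n\,dx$ tend almost surely to $\mu(A)$, so every $\tau_k$ is finite. The times still depend only on $X_1^\infty$ and satisfy (5), so Step 2 gives (8) as before. By (4'), almost surely

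$$\delta_k:=\sum_{A\in\pi_k}|\hat\mu_{\tau_k}(A)-\mu(A)|\le\frac1k+\int|\hat h_{\tau_k}-h|\,dx\to0.$$

In place of (9) we have $\|u\|_\mu^2\le\|u\|_k^2+\delta_k\sup_xu(x)^2$ for $u\in H_k$. For fixed $g\in H$ the functions $\phi_k-g$ are uniformly bounded, so the rest of Step 3 applies with $C=1$.

(b) The left side of (5') equals

$$\frac1n\sum_{i=1}^nY_i^2-\sum_{A\in\pi_k:\ \hat\mu_n(A)>0}\frac1{\hat\mu_n(A)}\Big(\frac1n\sum_{i=1}^nY_i\,I\{X_i\in A\}\Big)^2.$$

Almost surely, no cell with $\mu(A)=0$ is ever visited. By the ergodic theorem for the pairs, for fixed $k$ this expression converges almost surely to

$$EY_1^2-\sum_{A\in\pi_k:\ \mu(A)>0}\frac1{\mu(A)}\Big(\int_Af\,d\mu\Big)^2\;\ge\;EY_1^2-\|f\|_\mu^2=\Gamma,$$

where the inequality is Cauchy–Schwarz. So (5'), like (4), holds for all large $n$, and every $\tau_k$ is finite.

Fix $g\in H$ and let $Y=(Y_1,\ldots,Y_{\tau_k})$. Since $\phi_k=P_kY$, Pythagoras' theorem and (5') give, for large $k$,

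$$\|\phi_k-g\|_k^2=\|Y-g\|_k^2-\|Y-\phi_k\|_k^2\le\|Y-g\|_k^2-\hat\Gamma_{\tau_k}+\frac1k.$$

The right side tends almost surely to $E(Y_1-g(X_1))^2-\Gamma=\|f-g\|_\mu^2$. This proves (8), and Step 3 applies unchanged. ♣
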